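\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\parity}{\operatorname{par}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{{\large\textbf{PARITY CHECKS AND SEMIDEFINITE BOUNDS FOR LONG MIXED BINARY/TERNARY CODES}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract.} Let $N(n_2,n_3,d)$ be the largest size of a code with $n_2$ binary coordinates, $n_3$ ternary coordinates and minimum distance at least $d$, and let $N_3(n_2,n_3,d)$ be Litjens' semidefinite upper bound based on triples of words. A parity bit raises the distance of a binary code from $2e+1$ to $2e+2$. We ask how many ternary coordinates this phenomenon tolerates. For fixed $e$ and growing length, we prove that $N_3(n_2,n_3+1,2e+2)\sim N_3(n_2,n_3,2e+1)$ if and only if $n_3=o(n_2)$ when $e=1$, and if and only if $n_3=o(\sqrt{n_2})$ when $e\geq2$. The linear programming bound detects neither threshold. Two further results concern the codes themselves. For fixed even $d\geq6$ and $n_2=o(n_3^2)$, a long code has size at most $41/42+o(1)$ times the sphere-packing bound obtained by deleting a ternary coordinate. For $d=4$ that bound is asymptotically attained if $1\leq n_3\leq n_2\exp(-c\sqrt{\log n_2})$, where $c$ is an absolute constant.}\\

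\noindent\textbf{Key words:} mixed binary/ternary code, parity check, sphere-packing bound, semidefinite programming\\
\noindent\textbf{MSC 2020:} 94B65, 94B25, 90C22

\section{Introduction}

For nonnegative integers $n_2$ and $n_3$, let $X\coloneqq\Z_2^{n_2}\times\Z_3^{n_3}$. Its elements are \textit{words} and its subsets are \textit{codes}. We write $d_H$ for the Hamming distance, and the \textit{weight} of a word is its number of nonzero coordinates. Let $N(n_2,n_3,d)$ be the largest size of a code in which distinct words have distance at least $d$.

Litjens \cite{litjens} bounds this number as follows. For $k\geq2$, let $\CC_k$ consist of the codes with at most $k$ words, and for $D\in\CC_k$ put $S(D)\coloneqq\{C\in\CC_k\mid D\subseteq C,\ |D|+2|C\setminus D|\leq k\}$. Call $x:\CC_k\to\R$ \textit{feasible} if
\begin{align}\label{feasible}
&\text{(i) }x(\emptyset)=1,\\
&\text{(ii) }x(C)=0\text{ whenever two distinct words of $C$ have distance less than }d,\nonumber\\
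&\text{(iii) }M_D(x)\coloneqq(x(C\cup C'))_{C,C'\in S(D)}\succeq0\text{ for all }D\in\CC_k.\nonumber
\end{align}
The maximum of $\sum_{v\in X}x(\{v\})$ over feasible $x$ is denoted by $N_k(n_2,n_3,d)$. One has $N\leq N_{k+1}\leq N_k$, and $N_2$ is the linear programming bound of \cite{bhos,delsarte}.

For binary codes, the distances $2e+1$ and $2e+2$ pose the same problem, because one can append a parity bit. The table in \cite{litjens} suggests that part of this survives for mixed codes. It lists five pairs of parameters $(n_2,1,2e+1)$ and $(n_2,2,2e+2)$, and in each pair the two upper bounds agree: they are $59$, $108$, $212$, $43$ and $83$. With one more ternary coordinate the bounds are close but different, such as $292$ for $(9,2,3)$ and $288$ for $(9,3,4)$. The equalities have a short explanation. Write $\parity(u)\in\{0,1\}\subset\Z_3$ for the parity of the weight of a binary word $u$.

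\begin{proposition}\label{exact}
One has $N(n_2,n_3+1,2e+2)\leq N(n_2,n_3,2e+1)$, with equality if $n_3\leq1$. The same holds for $N_k$, for every $k\geq2$.
\end{proposition}
\begin{proof}
Suppose that a map $\varphi:X\to X'$ sends words at distance at least $d$ to words at distance at least $d'\geq1$. Then it is injective on codes of distance $d$ and maps them to codes of distance $d'$. It also transports feasible functions. Call $C$ a \textit{lift} of $C'\subseteq X'$ if $\varphi$ maps $C$ bijectively onto $C'$, and let $x'(C')$ be the sum of $x(C)$ over all lifts. This preserves (i), (ii) and the objective value. For $C_1',C_2'\in S(D')$ we have
\[
x'(C_1'\cup C_2')=\sum_D\sum_{C_1,C_2\supseteq D}x(C_1\cup C_2),
\]
where $D,C_1,C_2$ run over the lifts of $D',C_1',C_2'$. Indeed, $x(C_1\cup C_2)=0$ unless $\varphi$ is injective on $C_1\cup C_2$. So $M_{D'}(x')$ is a sum of matrices $L_D^TM_D(x)L_D$, which gives (iii).

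For the inequality, let $\varphi$ delete a ternary coordinate. For the converse, use $u\mapsto(u,\parity(u))$ if $n_3=0$, and $(u,t)\mapsto(u,t,t+\parity(u))$ if $n_3=1$. In the latter case, two words at odd distance differ in exactly one of $t$ and $\parity(u)$, so their new symbols differ.
\end{proof}

This leads to our question: for how many ternary coordinates does equality persist asymptotically, when $e$ is fixed and the length grows? The natural yardstick is the sphere-packing bound. Let $\beta_e(n_2,n_3)$ be the number of words of weight at most $e$, and set
\[
H(n_2,n_3,2e+1)\coloneqq\frac{2^{n_2}3^{n_3}}{\beta_e(n_2,n_3)},\qquad H(n_2,n_3+1,2e+2)\coloneqq H(n_2,n_3,2e+1).
\]
In the three theorems below, $e\geq1$ is fixed and $(n_2,n_3)$ runs through any sequence with $n_3\geq1$ and $n_2+n_3\to\infty$. The first one answers the question completely for $N_2$ and $N_3$.

\begin{theorem}\label{threshold}
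\textup{(a)} For $d=2e+1$ one has $N_3\sim N_2\sim H$, and for $d=2e+2$ one has $N_2\sim H$.

\textup{(b)} One has $N_3(n_2,n_3,2e+2)\sim H(n_2,n_3,2e+2)$ if and only if
\begin{equation}\label{condition}
n_3=o(n_2)\ \text{ in case }e=1,\qquad n_3=o(\sqrt{n_2})\ \text{ in case }e\geq2.
\end{equation}
Hence $N_3(n_2,n_3+1,2e+2)\sim N_3(n_2,n_3,2e+1)$ if and only if \eqref{condition} holds.
\end{theorem}

The loss beyond the threshold can be estimated explicitly.

\begin{theorem}\label{loss}
Put $\Delta\coloneqq n_2/(2n_3)$ if $e=1$, and $\Delta\coloneqq n_2/(2en_3^2)$ if $e\geq2$. Then
\[
\frac23-o(1)\leq\frac{N_3(n_2,n_3,2e+2)}{H(n_2,n_3,2e+2)}\leq1-\frac1{42+441\Delta}+o(1).
\]
In particular, the upper estimate holds with $N$ in place of $N_3$.
\end{theorem}

Thus for even $d\geq6$, a vanishing proportion of ternary coordinates already keeps every code a constant factor below the sphere-packing bound. For $d=4$, by contrast, the bound is attained with almost linearly many ternary coordinates.

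\begin{theorem}\label{codes}
There is an absolute constant $c$ such that, if $1\leq n_3\leq n_2\exp(-c\sqrt{\log n_2})$, then
\[
N(n_2,n_3,4)\sim N(n_2,n_3-1,3)\sim\frac{2^{n_2}3^{n_3-1}}{n_2}.
\]
\end{theorem}

We indicate where the square root comes from. If a code of distance $2e+2$ nearly attains $H$, then almost every ternary line (three words differing in just one coordinate) comes within distance $e$ of a codeword. A computation on four ternary coordinates shows that this fails for a fixed proportion of certain lines near a codeword. There are two kinds of such lines, and the rarer kind is reached by $e-1$ arbitrary steps and two ternary steps. For $n_3\leq n_2$, each codeword has about $n_2^{e-1}n_3^2$ of these in a given direction, while the code has density about $n_2^{-e}$. They cease to be negligible when $n_3^2$ reaches $n_2$, provided that different codewords do not keep producing the same lines. For $e\geq2$ the $e-1$ arbitrary steps guarantee this. For $e=1$ there are no such steps.

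Section \ref{prelim} collects the properties of feasible functions that we need. Section \ref{upper} proves the upper estimate, and Section \ref{lower} contains all constructions. The results are summarized in the table of Section \ref{table}.

\subsection{Comparison with earlier bounds}

The bound $N_3$ descends from those of Schrijver \cite{schrijver} and of Gijswijt, Schrijver and Tanaka \cite{gst}. In \cite{litjens} it is computed for lengths up to $14$. Other refinements of the sphere-packing bound for mixed codes are given in \cite{bhos,vlvw}, and Bespalov \cite{bespalov} excludes nontrivial ternary codes of distance $4$ that attain $H$ exactly. We know of no published bound that improves on $H$ by a constant factor for long mixed codes of fixed distance. By Theorem \ref{threshold}(a), the pure linear programming bound cannot do so. Proposition \ref{exact} is elementary and may be folklore for $N$; for $N_k$, compare the reduction to words of even weight in \cite{gms}.

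Kabatyanskii and Panchenko \cite{kp} proved that $N(n_2,0,3)\sim2^{n_2}/n_2$, which is the case $n_3=1$ of Theorem \ref{codes}. Yekhanin \cite{yekhanin} recently used Behrend's sets \cite{behrend} to construct codes of length $n$ and distance $4$, over any fixed alphabet, within a factor $\exp(O(\sqrt{\log n}))$ of the sphere-packing bound. Theorem \ref{codes} reduces this factor to $1+o(1)$ for mixed codes in the stated range. Its proof uses Yekhanin's checksum and \"Osterg\aa rd's colouring version \cite{ostergard} of the theorem of \cite{kp}.

Outside the range of Theorem \ref{codes}, our lower estimates concern $N_2$ and $N_3$ only. They do not assert that codes of that size exist, and they leave the behaviour of $N_k$ for $k\geq4$ open.

\section{Preliminaries on feasible functions}\label{prelim}

Put $V\coloneqq n_2+2n_3$. For fixed $j$, the number of words of weight $j$ is asymptotic to $V^j/j!$ as $V\to\infty$. Therefore
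\begin{equation}\label{Hasym}
H(n_2,n_3,2e+1)\sim\frac{e!\,|X|}{V^e},\qquad H(n_2,n_3,2e+2)\sim\frac{e!\,|X|}{3V^e}.
\end{equation}

Let $x$ be optimal in \eqref{feasible} for $k=3$. After averaging, $x$ is invariant under translations. Write $\delta\coloneqq x(\{0\})>0$, so that the objective value is $\delta|X|$. Define $\pi(u)\coloneqq x(\{0,u\})/\delta$. Then $\pi(0)=1$, and $\pi$ vanishes on the nonzero words of weight less than $d$.

The matrix $M_\emptyset(x)$ is the Gram matrix of vectors $y_\emptyset$ and $y_u$ $(u\in X)$ with
\[
\|y_\emptyset\|=1,\qquad\langle y_\emptyset,y_u\rangle=\delta,\qquad\langle y_u,y_v\rangle=\delta\pi(v-u).
\]
Likewise, $M_{\{0\}}(x)/\delta$ is the Gram matrix of vectors $z_u$ $(u\in X)$ with $\langle z_u,z_v\rangle=x(\{0,u,v\})/\delta$. Note that $\|z_0\|=1$. For $Q\subseteq X$, let $y_Q$, $z_Q$ and $\pi(Q)$ denote the sums over $Q$.

An \textit{anticode} is a set of diameter less than $d$. The vectors belonging to distinct words of an anticode $Q$ are orthogonal. Together with the Cauchy--Schwarz inequality, this gives
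\begin{equation}\label{anticode}
\|y_Q\|^2=\langle y_\emptyset,y_Q\rangle=\delta|Q|\leq1,\qquad\|z_Q\|^2=\langle z_0,z_Q\rangle=\pi(Q)\leq1.
\end{equation}

A \textit{line} is a set of three words that agree outside one ternary coordinate, its \textit{direction}. For a line $\ell$, let $Q(\ell)$ be the set of words within distance $e$ of $\ell$. It has diameter at most $2e+1$ and size $3\beta_e(n_2,n_3-1)$. The first half of \eqref{anticode} holds for $k=2$ as well. Applying it to a ball of radius $e$ and to $Q(\ell)$ shows that $N_2\leq H$ for $d=2e+1$ and for $d=2e+2$.

\subsection{A feasible function from a matrix}

Our feasible functions are products over pairs. This is Kirkwood's superposition approximation \cite{kirkwood}; solutions in the same spirit are used for random graphs by Feige and Krauthgamer \cite{fk}. We write $I$ for the identity matrix and $J$ for the all-one matrix.

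\begin{lemma}\label{product}
Let $R$ be a symmetric matrix indexed by a finite set $\Gamma$, with zero diagonal and entries in $[0,\rho]$, where $\rho\geq1$. Suppose that $R-J\succeq-\lambda I$ with $\lambda>0$. Let $W\subseteq X$ and $\varphi:W\to\Gamma$ be such that any two distinct words of $W$ at distance less than $d$ have distinct images $\gamma,\gamma'$ with $R_{\gamma,\gamma'}=0$. Then
\[
N_2(n_2,n_3,d)\geq\frac{|W|}{\lambda},\qquad N_3(n_2,n_3,d)\geq\frac{|W|}{\rho\lambda}.
\]
\end{lemma}
\begin{proof}
For $\delta>0$ and $C\subseteq\Gamma$, put $\tilde x(C)\coloneqq\delta^{|C|}\prod R_{\gamma,\gamma'}$, the product being over the two-element subsets of $C$. Define $x(C)\coloneqq\tilde x(\varphi(C))$ if $C\subseteq W$, and $x(C)\coloneqq0$ otherwise. Then $x$ is nonnegative, satisfies (i) and (ii), and has objective value $\delta|W|$. Each $M_D(x)$ is zero or arises from a corresponding matrix for $\tilde x$ by deleting or repeating indices and adding zero rows and columns. So it suffices to check (iii) for $\tilde x$.

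The Schur complement of the first entry of $M_\emptyset(\tilde x)$ is $\delta I+\delta^2(R-J)$. It is positive semidefinite if $\delta\leq1/\lambda$, which settles $k=2$. For $k=3$ and $\gamma\in\Gamma$, let $\Xi$ be the diagonal matrix formed by row $\gamma$ of $R$. The Schur complement of the first entry of $M_{\{\gamma\}}(\tilde x)$ is a principal submatrix of
\[
\delta^2\Xi+\delta^3\Xi(R-J)\Xi\succeq\delta^2(\Xi-\delta\lambda\Xi^2).
\]
The right-hand side is positive semidefinite for $\delta=1/(\rho\lambda)$.
\end{proof}

\section{Estimation of the optimum}\label{upper}

In this section we prove the upper estimate of Theorem \ref{loss}. Let $d=2e+2$, keep the notation of \eqref{anticode}, and write
\[
\delta|Q(\ell)|=\theta=1-\varepsilon,
\]
so that $N_3=(1-\varepsilon)H$. By passing to a subsequence, we may assume that $\varepsilon$ converges and that $\Delta$ has a limit in $[0,\infty]$. If that limit is infinite there is nothing to prove. So let $\Delta$ be bounded, which forces $n_3\to\infty$.

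Fix a set $T$ of $m$ ternary coordinates, where $m\coloneqq n_3$ if $e=1$ and $m\coloneqq\min\{n_3,\lfloor V^{3/4}\rfloor\}$ if $e\geq2$. Then $m\to\infty$, and
\begin{equation}\label{mDelta}
\frac V{2m}=1+\Delta\ \text{ if }e=1,\qquad\frac V{2em^2}=\Delta+o(1)\ \text{ if }e\geq2.
\end{equation}
Choose, uniformly and independently, a quadruple $(i_1,\ldots,i_4)$ of distinct elements of $T$, signs $\sigma_1,\ldots,\sigma_4\in\{\pm1\}$, and a word $w$ of weight $e-1$ that vanishes on $T$. Let $f_a$ be the word with $\sigma_a$ in coordinate $i_a$ and zeros elsewhere. For $j=2,3$, let $\ell_j$ be the line through $w+f_1+\cdots+f_j$ with direction $i_{j+1}$, and define
\[
\alpha_j\coloneqq1-\E\,\pi(Q(\ell_j)).
\]
The matrix $M_{\{0\}}(x)$ shows that $\alpha_2$ and $\alpha_3$ cannot both be small. The matrix $M_\emptyset(x)$, combined with \eqref{anticode}, bounds them in terms of $\varepsilon$.

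\subsection{The block of a single word}

\begin{lemma}\label{local}
One has $11\alpha_2+10\alpha_3\geq1-o(1)$.
\end{lemma}
\begin{proof}
For a word $v$, let $B(v)$ be the set of words within distance $e$ of $v$ that agree with $v$ on $i_1,\ldots,i_4$. The three sets $B(v)$ with $v\in\ell_j$ are disjoint subsets of $Q(\ell_j)$. We first show that the rest of $Q(\ell_j)$ has expected $\pi$-mass at most $3e/(m-3)$.

A word $u$ in this rest disagrees with $\ell_j$ in some coordinate $i_a$ with $a\neq j+1$. Fix $a$, and let $\ell^\circ$ be obtained from $\ell_j$ by setting coordinate $i_a$ to zero. Suppose that $u_{i_a}=0$. Then $u$ is within distance $e-1$ of $\ell^\circ$, whose words have weight at most $e+2$. So $u$ has weight at most $2e+1$. Also $u\neq0$, since the words of $\ell_j$ have weight at least $e+1$. Hence $\pi(u)=0$.

Suppose instead that $u_{i_a}\neq0$. Then $u\in Q(\ell^\circ)$. Given all random choices except $i_a$, the line $\ell^\circ$ is determined, and $i_a$ is uniform among $m-3$ coordinates on which $\ell^\circ$ vanishes. A word of $Q(\ell^\circ)$ is nonzero in at most $e$ of them. As $\pi(Q(\ell^\circ))\leq1$, these words have expected mass at most $e/(m-3)$. There are three choices of $a$, which gives the asserted bound.

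Put $g_j\coloneqq\E\,\pi(B(w+f_1+\cdots+f_j))$ for $j=2,3,4$. The words counted by $g_2$ have weight between $2$ and $2e+1$, so $g_2=0$. Thus
\begin{equation}\label{lines}
1-\alpha_2=2g_3+o(1),\qquad1-\alpha_3=g_3+2g_4+o(1).
\end{equation}

Now let $v\coloneqq w+f_1+\cdots+f_4$, and consider the random vectors $G\coloneqq z_{B(v)}$ and $F_a\coloneqq z_{B(v-f_a)}$ for $a=1,\ldots,4$. By \eqref{anticode},
\[
\E\|G\|^2=\E\langle z_0,G\rangle=g_4,\qquad\E\|F_a\|^2=\E\langle z_0,F_a\rangle=g_3.
\]
If $v'$ and $v''$ differ only in one of $i_1,\ldots,i_4$, then $B(v')$ and $B(v'')$ are disjoint subsets of one anticode, so $z_{B(v')}\perp z_{B(v'')}$. In particular $G\perp F_a$.

For $a\neq b$, let $F_{ab}$ be the average of $F_a$ over $\sigma_b$. It is the average of two orthogonal vectors, so $\E\|F_{ab}\|^2=g_3/2$. Since $F_a$ does not depend on $\sigma_a$, nor $F_b$ on $\sigma_b$,
\[
\E\langle F_a,F_b\rangle=\E\langle F_{ab},F_{ba}\rangle\leq g_3/2.
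\]
Hence $F\coloneqq F_1+\cdots+F_4$ satisfies $\E\|F\|^2\leq10g_3$, and
\[
0\leq\E\bigl\|z_0-G-\tfrac25F\bigr\|^2\leq1-g_4-\tfrac{16}5g_3+\tfrac4{25}\cdot10g_3.
\]
This says that $8g_3+5g_4\leq5$. By \eqref{lines}, the left-hand side equals $(21-11\alpha_2-10\alpha_3)/4+o(1)$.
\end{proof}

\subsection{The block of the empty code}

\begin{lemma}\label{global}
For $j=2,3$ one has $\alpha_j\leq\varepsilon+\sqrt{\varepsilon(\varepsilon+\Delta)}+o(1)$.
\end{lemma}
\begin{proof}
We condition on the direction $i\in T$ of the line; the estimates are uniform in $i$. Let $L$ be the line through $0$ with direction $i$. Then $\ell_2$ is distributed as $L+v$, where $v$ is the sum of three independent uniform words: $w$, a word $t$ of weight $2$ supported on $T\setminus\{i\}$, and an element of $L$. Put $Y\coloneqq\delta^{-1}\E\,y_{-v}$, so that $\langle Y,y_\emptyset\rangle=1$.

For a fixed word $f$, put $r_f\coloneqq\theta y_\emptyset-y_{Q(L+f)}$. By \eqref{anticode}, this vector is orthogonal to $y_\emptyset$ and has squared length $\theta\varepsilon$. Moreover $\langle Y,r_f\rangle=\theta-\E\,\pi(Q(L+v+f))$. The Cauchy--Schwarz inequality for $Y-y_\emptyset$ and $r_f$ gives
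\begin{equation}\label{cs}
1-\E\,\pi(Q(L+v+f))\leq\varepsilon+\sqrt{\varepsilon(\theta\|Y\|^2-\theta)}.
\end{equation}
Taking $f=0$ bounds $\alpha_2$. Next, average \eqref{cs} over the words $f$ of weight $1$ supported on $T\setminus\{i\}$. The supports of $f$ and $t$ are disjoint with probability $1-O(1/m)$, and given this event $L+v+f$ is distributed as $\ell_3$. Since $0\leq\pi(Q(\ell))\leq1$, the same bound holds for $\alpha_3$ up to $O(1/m)$. It therefore suffices to show that $\theta\|Y\|^2\leq1+\Delta+o(1)$.

For words $u$ with $u_i=0$, put $\bar\pi(u)\coloneqq\pi(u+L)$. Let primes denote independent copies. Then
\[
\theta\|Y\|^2=\frac\theta\delta\,\E\,\pi(v-v')=\beta_e(n_2,n_3-1)\,\E\,\bar\pi(w-w'+t-t').
\]
So we must prove that
\begin{equation}\label{collision}
\E\,\bar\pi(w-w'+t-t')\leq(1+\Delta+o(1))\,e!\,V^{-e}.
\end{equation}

We have $\bar\pi(0)=1$, and $\bar\pi$ vanishes on the words of weight $1,\ldots,2e$. By \eqref{anticode}, the sum of $\bar\pi$ over any ball of radius $e$ is at most $1$. Let $\Lambda$ be a set of coordinates not containing $i$, and let $\Sigma_j$ be the set of words of weight $j$ supported on $\Lambda$. For $j\geq e$, each word of $\Sigma_j$ is within distance $e$ of at least $\binom je$ words of $\Sigma_{j-e}$. Summing over the balls centred on $u+\Sigma_{j-e}$, as in Johnson's bound \cite{johnson}, we obtain
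\begin{equation}\label{johnson}
\sum_{p\in\Sigma_j}\bar\pi(u+p)\leq|\Sigma_{j-e}|\Big/\binom je\qquad(j\geq e).
\end{equation}

First let $e=1$, so that $w=0$, and take $\Lambda=T\setminus\{i\}$. The event $t=t'$ contributes $O(m^{-2})$ to \eqref{collision}. Otherwise only the weights $j=3,4$ of $t-t'$ contribute. Given its weight $j$, the word $t-t'$ is uniform on $\Sigma_j$. By \eqref{johnson}, the conditional expectation of $\bar\pi$ is then at most $|\Sigma_{j-1}|/(j|\Sigma_j|)=1/(2(m-j))$. The total is at most $(1+o(1))/(2m)$, and \eqref{collision} follows from \eqref{mDelta}.

Now let $e\geq2$, and let $\Lambda$ be the complement of $T$. As $m=o(V)$, we have $|\Sigma_j|\sim V^j/j!$. The event $(w,t)=(w',t')$ contributes
\[
\frac1{4\binom{m-1}2|\Sigma_{e-1}|}=(\Delta+o(1))\,e!\,V^{-e},
\]
by \eqref{mDelta}. Any other contribution requires total weight at least $2e+1$, so that $w-w'$ has weight $2e-2$ or $2e-3$. Fix $t-t'$. A given word of weight $2e-2$ equals $w-w'$ with probability $\binom{2e-2}{e-1}|\Sigma_{e-1}|^{-2}$. By \eqref{johnson}, these words contribute at most
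\[
\frac{\binom{2e-2}{e-1}\,|\Sigma_{e-2}|}{\binom{2e-2}e\,|\Sigma_{e-1}|^2}\sim\frac e{e-1}\cdot\frac{(e-1)!^2}{(e-2)!}\,V^{-e}=e!\,V^{-e}.
\]
If $w-w'$ has weight $2e-3$, then its support contains those of $w$ and $w'$. So each word of this weight has probability $O(V^{2-2e})$. For $e\geq3$ these words contribute $O(V^{-e-1})$, again by \eqref{johnson}. For $e=2$ we treat the weights $1$ and $2$ together. Each such word has probability at most $2|\Sigma_1|^{-2}$, and all of them lie in one ball of radius $2$. They therefore contribute at most $2|\Sigma_1|^{-2}\sim2V^{-2}$ in total. This proves \eqref{collision}.
\end{proof}

By Lemmas \ref{local} and \ref{global}, the limits of $\varepsilon$ and $\Delta$ satisfy $\varepsilon+\sqrt{\varepsilon(\varepsilon+\Delta)}\geq1/21$. Hence either $\varepsilon\geq1/21$ or $(1/21-\varepsilon)^2\leq\varepsilon^2+\varepsilon\Delta$. In both cases $\varepsilon\geq1/(42+441\Delta)$, which is the upper estimate of Theorem \ref{loss}. If \eqref{condition} fails, then $\Delta$ is bounded on a subsequence. So we have also proved that \eqref{condition} is necessary in Theorem \ref{threshold}(b).

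\section{Construction of feasible functions and codes}\label{lower}

To apply Lemma \ref{product}, we need a matrix $R$ that vanishes at small distances, has controlled entries elsewhere, and is such that $R-J$ has no large negative eigenvalue. We obtain it by making small corrections at large distances.

\subsection{The distance matrices}

Let $A_{a,b}$ be the $0,1$ matrix on $X\times X$ that marks the pairs of words differing in $a$ binary and $b$ ternary coordinates. Put $A_j\coloneqq\sum_{a+b=j}A_{a,b}$. Fix $e$ and a sequence of lengths with $V\to\infty$. A sequence of symmetric matrices is \textit{negligible} if its entries tend to zero uniformly and vanish on all pairs at distance at most $2e+1$. We write $M\succeq_*-s$ if $M+E\succeq-sI$ for some negligible $E$ and all large $V$. Such inequalities can be added and multiplied by positive constants.

\begin{lemma}\label{spectral}
\textup{(a)} Let $\max\{2n_3,V^{1/4}\}\leq U\leq V$. For fixed $a,b$, one has $\pm A_{a,b}\succeq_*-O(V^{a/2}U^{b/2})$.

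\textup{(b)} For fixed $\eta>0$, one has $-A_{2e}\succeq_*-(1+\eta)V^e/e!$.
\end{lemma}
\begin{proof}
Put $P_a\coloneqq a!\,V^{-a/2}A_{a,0}$ and $P'_b\coloneqq b!\,U^{-b/2}A_{0,b}$, and note that $A_{a,b}=A_{a,0}A_{0,b}$. Counting neighbours in the two Hamming graphs gives
\begin{equation}\label{recurrence}
\begin{aligned}
P_{a+1}&=P_1P_a-a(n_2-a+1)V^{-1}P_{a-1},\\
P'_{b+1}&=P'_1P'_b-bU^{-1/2}P'_b-2b(n_3-b+1)U^{-1}P'_{b-1}.
\end{aligned}
\end{equation}
These identities remain valid when an index exceeds the corresponding length. They express $P_a$ and $P'_b$ as monic polynomials of degrees $a$ and $b$, with bounded coefficients, in the commuting symmetric matrices $P_1$ and $P'_1$ respectively. For even $r$, the sum of $\xi^r+\zeta^r$ and a polynomial of smaller degree with bounded coefficients is uniformly bounded below on $\R^2$. Consequently, for fixed even $r$,
\begin{equation}\label{dominate}
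P_r+P'_r+\Psi(P_1,P'_1)\succeq-O(1)I
\end{equation}
whenever $\Psi$ has degree less than $r$ and bounded coefficients.

For (a), take an even $r>\max\{4(a+b),2e+1\}$. Apply \eqref{dominate} to $\pm P_aP'_b$, and multiply by $V^{a/2}U^{b/2}/(a!\,b!)$. The resulting multiple of $P_r+P'_r$ has entries $O(V^{(a+b)/2-r/8})$, so it is negligible.

For (b), take $U=V$. Define the Hermite polynomials of variance $\nu\geq0$ by $\sum_jh_j^{(\nu)}(\xi)s^j/j!=\exp(s\xi-\nu s^2/2)$, and put $h_j\coloneqq h_j^{(1)}$. They satisfy $h^{(\nu)}_{j+1}=\xi h^{(\nu)}_j-j\nu h^{(\nu)}_{j-1}$. Let $\nu=n_2/V$. By \eqref{recurrence}, the polynomials for $P_a$ and $P'_b$ agree with $h_a^{(\nu)}$ and $h_b^{(1-\nu)}$ up to errors $O(V^{-1/2})$ in the coefficients. Multiplying the two generating functions, we find
\[
j!\,V^{-j/2}A_j=\sum_{a+b=j}\binom jaP_aP'_b=h_j(P_1+P'_1)+V^{-1/2}\Psi_j(P_1,P'_1),
\]
where $\Psi_j$ has degree at most $j$ and bounded coefficients.

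Lemma \ref{hermite} in the appendix provides a polynomial
\[
\Phi=\frac{1+\eta/2}{e!}-\frac{h_{2e}}{(2e)!}+\sum_{j\geq2e+2}c_jh_j
\]
that is nonnegative on $\R$. Thus $\Phi(P_1+P'_1)\succeq0$. Take an even $r>\deg\Phi$, and absorb the error terms by $V^{-1/2}$ times \eqref{dominate}. After multiplication by $V^e$, this gives
\[
\frac{1+\eta/2}{e!}V^eI-A_{2e}+\sum_{j\geq2e+2}c_jj!\,V^{e-j/2}A_j+V^{e-1/2}(P_r+P'_r)\succeq-O(V^{e-1/2})I.
\]
The last two terms on the left are negligible.
\end{proof}

\subsection{Arbitrary distance}\label{arbitrary}

We apply Lemma \ref{product} three times, with $\Gamma=X$ and $\varphi$ the inclusion. Each time $\eta>0$ is fixed but arbitrary, and the conclusion follows from \eqref{Hasym}. By Lemma \ref{spectral}(a) with $U=V$, we have $\pm A_j\succeq_*-o(V^e)$ for $j<2e$.

\textit{Odd distance.} By Lemma \ref{spectral}, there is a negligible $E$ such that
\[
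R\coloneqq J-\sum_{j=0}^{2e}A_j+E
\]
satisfies $R-J\succeq-\lambda I$ with $\lambda=(1+2\eta)V^e/e!$. The entries of $R$ are zero at distance at most $2e$, and $1+o(1)$ elsewhere. Taking $W=X$ gives $N_3\sim H$ for $d=2e+1$, and hence also $N_2\sim H$.

\textit{Even distance with $n_3=o(\sqrt{n_2})$.} Write words as $(u,t)$, with $u$ binary and $t$ ternary, and let
\[
W\coloneqq\Bigl\{(u,t)\Bigm|\sum_it_i=\parity(u)\Bigr\}.
\]
Then $|W|=|X|/3$. If two words of $W$ differ in $b\leq1$ ternary coordinates, then their binary distance has the parity of $b$. So at distance $2e+1$, the matrix $R$ needs to vanish only on the pairs with $b\geq2$. We therefore subtract, in addition, all $A_{a,b}$ with $a+b=2e+1$ and $b\geq2$. Take $U\coloneqq\max\{2n_3,V^{1/4}\}=o(\sqrt V)$ in Lemma \ref{spectral}(a). Since
\[
V^{a/2}U^{b/2}\leq V^{e-1/2}U=o(V^e),
\]
we can adjust $E$ and use $\lambda=(1+3\eta)V^e/e!$ and $\rho=1+o(1)$. Hence $N_3\sim H$ for $d=2e+2$. This completes Theorem \ref{threshold}(b) for $e\geq2$.

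\textit{Even distance in general.} Fix $0<\tau\leq1/2$, and define $\Theta_{v,v'}\coloneqq\tau^{-2e-1}(-\tau)^{d_H(v,v')}$. This is a positive multiple of a tensor product of matrices $(1+\tau)I-\tau J$ of orders $2$ and $3$, so $\Theta\succeq0$. Its entries equal $-1$ at distance $2e+1$ and have absolute value at most $\tau$ at larger distances. Put
\begin{equation}\label{Rtau}
R\coloneqq J+\Theta-\sum_{j=0}^{2e}\bigl(1+\tau^{-2e-1}(-\tau)^j\bigr)A_j+E.
\end{equation}
For a suitable negligible $E$ and large $V$, this matrix vanishes at distance at most $2e+1$, has entries in $[0,1+\tau+o(1)]$, and satisfies
\[
R-J\succeq-(1+\tau^{-1})(1+2\eta)\frac{V^e}{e!}I.
\]
With $\tau=1/2$ and $W=X$ we obtain $N_2\sim H$ and $N_3\geq(2/3-o(1))H$ for $d=2e+2$. This completes Theorem \ref{threshold}(a) and Theorem \ref{loss}.

\subsection{Distance four}

It remains to prove Theorem \ref{codes} and the sufficiency of $n_3=o(n_2)$ for $e=1$. In both cases $V\sim n_2$, so $H\sim|X|/(3n_2)$. Both proofs use row and column sums, in the manner of Mollard's product construction \cite{mollard}.

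Fix an integer $r\geq2$, and put $l\coloneqq\lceil n_2/(2^r-1)\rceil$. Place the binary coordinates in distinct cells of an array with $l$ columns, whose rows are labelled by the nonzero elements of $\Z_2^r$. For a binary word $u$, let $\operatorname{row}(u)\in\Z_2^r$ be the sum of the row labels of its nonzero coordinates. Let $\operatorname{col}(u)\in\Z_2^l$ be its vector of column sums. \"Osterg\aa rd \cite{ostergard} proved that, for some $K=(1+o(1))l$, there is a map $\chi:\Z_2^l\to\Z_K$ taking different values on any two words at distance $1$ or $2$. Call $\kappa(u)\coloneqq\chi(\operatorname{col}(u))$ the \textit{colour} of $u$.

Let $W$ be a largest fibre of the map $(u,t)\mapsto(\operatorname{row}(u),\sum_it_i-\parity(u))$. Then $|W|\geq|X|/(3\cdot2^r)$, and so
\begin{equation}\label{WK}
\frac{|W|}K\geq(1-2^{-r}-o(1))\frac{|X|}{3n_2}.
\end{equation}

\begin{lemma}\label{conflict}
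Let $(u,t)$ and $(u',t')$ be distinct words of $W$ at distance at most $3$. Then either $u=u'$, or $t=t'$ and $\kappa(u)\neq\kappa(u')$.
\end{lemma}
\begin{proof}
Suppose that $u\neq u'$. Since $\operatorname{row}(u)=\operatorname{row}(u')$, we have $d_H(u,u')\geq2$, and hence $d_H(t,t')\leq1$. The second condition defining $W$ then makes the total distance even. So $t=t'$ and $d_H(u,u')=2$. The two differing coordinates lie in the same row, and thus in different columns. Therefore $\operatorname{col}(u)$ and $\operatorname{col}(u')$ have distance $2$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{threshold}(b) for $e=1$]
Fix $0<\tau\leq1/2$, and use \eqref{Rtau} with $e=1$ and no binary coordinates. For every $n_3\geq1$ we obtain a matrix $R'$ indexed by $\Z_3^{n_3}$ that vanishes at distance at most $3$, has entries in $[0,1+2\tau]$, and satisfies $R'-J\succeq-C_\tau n_3I$. Here $C_\tau$ depends only on $\tau$, and for the finitely many small $n_3$ we take $R'=0$.

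On $\Gamma\coloneqq\Z_K\times\Z_3^{n_3}$, define
\[
R\coloneqq J+I\otimes(R'-J)-(J-I)\otimes I.
\]
Its entry is $R'_{t,t'}$ for equal colours. For different colours it is $0$ if $t=t'$, and $1$ otherwise. Also $R-J\succeq-(K+C_\tau n_3)I$. By Lemma \ref{conflict}, the map $\varphi(u,t)\coloneqq(\kappa(u),t)$ meets the condition of Lemma \ref{product}. Hence
\[
N_3(n_2,n_3,4)\geq\frac{|W|}{(1+2\tau)(K+C_\tau n_3)}.
\]
As $n_3=o(K)$, \eqref{WK} gives $\liminf N_3/H\geq(1-2^{-r})/(1+2\tau)$. Now let $r\to\infty$ and $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{codes}]
By Behrend's theorem \cite{behrend}, for some $M\leq n_3\exp(O(\sqrt{\log(2n_3)}))$ there are distinct $a_1,\ldots,a_{n_3}\in\{1,\ldots,M\}$, no three of which form an arithmetic progression. Following Yekhanin \cite[Lemma 2.2]{yekhanin}, read ternary symbols as the integers $0,1,2$ and put
\[
\psi(t)\coloneqq\Bigl(\sum_it_i\bmod7,\ \sum_ia_it_i\bmod2M\Bigr).
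\]
This map separates distinct words $t,t'$ at distance at most $3$. Indeed, if the first components agree, then the nonzero entries of the integer vector $t-t'$ sum to zero. Up to order and sign they are $(1,-1)$, $(2,-2)$ or $(1,1,-2)$. In each case $0<|\sum_ia_i(t_i-t'_i)|<2M$.

If $c$ is large enough, then $M=o(n_2)$. So eventually $14M\leq K$, and we may regard $\psi$ as a map into $\Z_K$. By Lemma \ref{conflict}, every fibre of $(u,t)\mapsto\kappa(u)-\psi(t)$ on $W$ has minimum distance at least $4$. One of these fibres has size at least $|W|/K$. Since $r$ is arbitrary in \eqref{WK}, we get $N(n_2,n_3,4)\geq(1-o(1))|X|/(3n_2)$. Finally, $N(n_2,n_3,4)\leq N(n_2,n_3-1,3)\leq H(n_2,n_3,4)$.
\end{proof}

\section{Table}\label{table}

The table specializes the theorems to $n_3=\lceil n_2^{\alpha}\rceil$, with $d$ and $\alpha\geq0$ fixed and $n_2\to\infty$. An entry $1$ is a limit. The other entries bound all limit points, and a dash means that our theorems give no information.

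\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccc}
\hline
$d$ & $\alpha$ & $N_2/H$ & $N_3/H$ & $N/H$\\
\hline
odd, $d\geq3$ & any & $1$ & $1$ & --\\
\hline
$4$ & $\alpha<1$ & $1$ & $1$ & $1$\\
$4$ & $\alpha=1$ & $1$ & $[2/3,\,523/525]$ & $\leq523/525$\\
$4$ & $\alpha>1$ & $1$ & $[2/3,\,41/42]$ & $\leq41/42$\\
\hline
even, $d\geq6$ & $\alpha<1/2$ & $1$ & $1$ & --\\
even, $d\geq6$ & $\alpha=1/2$ & $1$ & $[2/3,\,605/609]$ & $\leq605/609$\\
even, $d\geq6$ & $\alpha>1/2$ & $1$ & $[2/3,\,41/42]$ & $\leq41/42$\\
\hline
\end{tabular}
\end{center}

The difference between the distances $4$ and $6$ can also be stated without reference to any bound. For $n_2=4^r-1$, the punctured Preparata code \cite{preparata} has distance $5$ and size $2^{n_2+1}/(n_2+1)^2$. By Proposition \ref{exact}, this gives $N(n_2,1,6)\sim H(n_2,1,6)$. Along these lengths and for $1/2<\alpha<1$, we therefore have
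\[
N(n_2,n_3,4)\sim3^{n_3-1}N(n_2,1,4),\qquad N(n_2,n_3,6)\leq\Bigl(\frac{41}{42}+o(1)\Bigr)3^{n_3-1}N(n_2,1,6).
\]

\section{Appendix}

We construct the polynomial used in Lemma \ref{spectral}. Let $\mu$ be the standard Gaussian measure on $\R$. The polynomials $h_j$ are orthogonal with respect to $\mu$, and $\int h_j^2\,d\mu=j!$.

\begin{lemma}\label{hermite}
For every $e\geq1$ and $c_0>1/e!$, there is a polynomial $c_0-h_{2e}/(2e)!+\sum_{j\geq2e+2}c_jh_j$ that is nonnegative on $\R$.
\end{lemma}
\begin{proof}
Let $\mathcal K\subseteq\R^{2e+2}$ be the convex cone of the vectors $(\int h_j\Phi\,d\mu)_{j=0}^{2e+1}$, where $\Phi$ runs over the nonnegative polynomials. We must show that $(c_0,0,\ldots,0,-1,0)\in\mathcal K$.

For a large constant $C$, the polynomial $C+h_{2e+2}+\sum_{j\leq2e+1}s_jh_j$ is nonnegative whenever all $|s_j|\leq1$. So $(1,0,\ldots,0)$ is an interior point of $\mathcal K$.

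The measure $(1+\xi^{2e+2})\,d\mu$ has finite exponential moments, so the polynomials are dense in its $L^2$-space. Approximate the normalized indicator function of a short interval by a polynomial, and let $\Phi$ be its square. This shows that the closure of $\mathcal K$ contains $(h_j(\xi))_j$ for every $\xi\in\R$. It therefore contains $(\int h_j\,d\omega)_j$, where $\omega$ is the Gauss quadrature measure on the zeros of $h_e$.

The measure $\omega$ is positive and symmetric, and it agrees with $\mu$ on polynomials of degree at most $2e-1$. Applying this to $h_e^2-h_{2e}$ gives $\int h_{2e}\,d\omega=-e!$. Hence $(1/e!,0,\ldots,0,-1,0)$ lies in the closure of $\mathcal K$. Adding the interior point $(c_0-1/e!,0,\ldots,0)$ gives a point of $\mathcal K$.
\end{proof}

\end{document}
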